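# Lower Bounds for the L²-Joint Numerical Radius under Random Media Access with Application to Average Consensus in Wireless Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average consensus among $n$ wireless nodes that broadcast by framed slotted ALOHA under Nakagami fading. Schneider and Frey enclose the disagreement of this protocol between powers of the $L^2$-joint spectral radius $r_2$ and the $L^2$-joint numerical radius $w_2$. We determine the limits of their upper bound. We assume a common transmit power, fixed network parameters, nearest neighbor distances bounded above and below, and a path loss exponent larger than the dimension of the formation. Then $w_2<1$ forces the gain to be $O(n^{-1/2})$ in every convoy and $O((\log n)^{-1/2})$ in every planar formation, although all gains below the reciprocal frame length are stable. For regular polygons and two-dimensional wrap-around grids we obtain the threshold with its exact leading constant. On these two families we also find the cost of repairing the bound by combining $h$ frames and changing coordinates with condition number $\kappa$. At a fixed small gain, $h\kappa^4$ of order $n$ and $\log n$, respectively, is necessary and sufficient. All results hold with and without outage correlation.

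## I. Introduction

Distributed control over a shared radio channel is commonly tuned with the help of a performance bound. Such a bound should stay close to the true convergence speed when the network grows or changes shape.

Schneider and Frey [1] derived the outage correlation of framed slotted ALOHA and inserted it into two measures for average consensus. The $L^2$-joint spectral radius $r_2$ is the exact asymptotic convergence factor. The $L^2$-joint numerical radius $w_2\ge r_2$ gives a guarantee after any finite number of frames. On their six-node grid the two are close, and they propose the pair as a basis for optimizing control and network parameters.

We show that this agreement breaks down in large formations of dimension one or two. Under the assumptions of Section III, for any fixed gain $\varepsilon\le1$ and all large $n$,
$$w_2\ge1+c\,\varepsilon^5\ \text{ in every convoy},\qquad w_2\ge1+e^{-C/\varepsilon^2}\ \text{ in every planar formation}.$$
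With $m$ slots per frame, however, $r_2<1$ whenever $\varepsilon<1/m$. For these gains the upper bound of [1] grows exponentially while the disagreement decays exponentially.

The cause is that a packet may arrive in one direction and be lost in the other. This shifts local averages, so fast modes pass variance to slow modes, and very little flows back. The numerical radius depends on the symmetrized second moment operator, in which this one-way coupling becomes a feedback loop.

For periodic formations, namely regular polygons and wrap-around grids, we prove matching bounds. We also treat two natural repairs: taking the numerical radius over $h$ frames, and taking it in other coordinates, at the price of their condition number $\kappa$. Table I collects the results.

**Table I.** Orders of magnitude for periodic formations. The last column refers to a fixed small gain.

| Dimension | Largest gain certified by $w_2$ | $\max_\varepsilon(1-w_2)$ | $\max_\varepsilon(1-r_2)$ | Required $h\kappa^4$ |
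|---|---|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-5/2}$ | $n^{-2}$ | $n$ |
| 2 | $(\log n)^{-1/2}$ | $n^{-1}(\log n)^{-1/2}$ | $n^{-1}$ | $\log n$ |
| 3 | $1$ | $n^{-2/3}$ | $n^{-2/3}$ | $1$ |

Section II discusses earlier work and Section III fixes the model. Section IV gives the general lower bound. Section V applies it to symmetric formations, including a four-node example with unbounded loss. Section VI concludes. The longer proofs are in the Appendix.

## II. Related work

The radius $r_2$ characterizes exponential mean square stability [2]. Fagnani and Zampieri [3] analyzed mean square convergence under independent packet drops on Cayley graphs. Like them, we exploit translation invariance. The radius $w_2$ comes from an ICCCN 2019 paper, reference [17] of [1], and we use it in the form given in [1]. We know of no earlier result on how the gap between $w_2$ and $r_2$ depends on the formation.

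Another common bound is the worst-case contraction in a single step [4], [5]. Our Proposition 1 is of this type and is essentially known. It combines an estimate of Frasca and Hendrickx [6, Lemma 3] with a weighted variance as in [7]. The matrix $H$ in our threshold formula also occurs in [6], where it controls the error of the agreement value.

Limits of convergence certificates are known for arbitrary switching, both for quadratic Lyapunov functions [8] and for consensus seminorms [9]. Our setting is different. The switching is random, a quadratic Lyapunov function exists, and we ask for the size of the loss.

The orders $n$, $\log n$ and $1$ are familiar from network coherence under additive noise [10]. Here the same trace of an inverse Laplacian appears without additive noise. The effect is analogous to the binding by weak potentials in one and two dimensions [11]. Our eigenvalue count for planar formations uses averaged test functions in the spirit of Kröger [12].

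## III. Definitions and model assumptions

### A. Notation

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\mathcal V=\mathbf 1^\perp$. Linear maps of $\mathcal V$ are identified with matrices $X=\Pi X\Pi$. For such maps, identity, inverse and eigenvalues refer to $\mathcal V$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the semidefinite order, and $\tau(X)=\operatorname{tr}(X)/n$. The spectral radius is $\varrho$, and the numerical radius is $w(A)=\max|z^*Az|$ over complex unit vectors $z$. With the standard basis vectors $e_i$, let $g_{ij}=e_j-e_i$.

### B. Physical layer and media access model

We use the half-duplex model of [1] with a common transmit power. Nodes $u_1,\dots,u_n$, $n\ge3$, have distances $d_{ij}$. The power of $u_i$ received at $u_j$ is $G_{ij}d_{ij}^{-\alpha}$, where $\alpha\ge2$. The $G_{ij}$ are independent Gamma variables with mean one and Nakagami shape $m_S\ge1/2$. Each node independently picks a uniform slot $S_i$ out of $m\ge2$. With noise power $N>0$ and threshold $\theta\ge1$, success of the link from $u_i$ to $u_j$ is indicated by
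$$Y_{ij}=\mathbb 1(S_i\ne S_j)\,\mathbb 1\big(G_{ij}\ge\theta d_{ij}^\alpha(N+I_{ij})\big),\qquad I_{ij}=\sum_{v\ne i,j}\delta_{S_iS_v}G_{vj}d_{vj}^{-\alpha}.$$

All probabilities $p_{ij}=\mathbb EY_{ij}$ are positive. A receiver decodes at most one packet per slot and none in its own slot, so
$$\sum_iY_{ij}\le m-1,\qquad\sum_ip_{ij}\le m-1.\tag{1}$$
The uncorrelated model consists of Bernoulli variables $Z_{ij}$ with the same means. Only second moments matter, so we take them independent. Throughout, $W$ stands for either $Y$ or $Z$.

### C. Formations

Fix $\rho\ge1$. A formation is *spaced* if $d_{ij}\ge1$ for $i\ne j$ and every node has another node within distance $\rho$. We consider three classes.

- A *convoy* is a spaced formation in $\mathbb R^3$ within distance $\rho$ of a line. Its dimension is $D=1$.
- A *planar formation* is a spaced formation in $\mathbb R^3$ within distance $\rho$ of a plane. Its dimension is $D=2$.
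- A *periodic formation* of dimension $D\in\{1,2,3\}$ has nodes labelled by $\mathbb Z_\ell^D$, $\ell\ge3$. For $D=1$ it is the regular polygon with unit sides. For $D=2,3$ it is the unit grid with wrap-around Euclidean distance.

A *formation of dimension $D$* is a member of one of these classes, and for it **we assume $\alpha>D$**. A ball of radius $r\ge1$ then contains at most $Cr^D$ nodes, and hence
$$\sum_{v:\,d_{vj}\ge r}d_{vj}^{-\alpha}\le Cr^{D-\alpha}.\tag{2}$$
Positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $m,m_S,\theta,N,\alpha,\rho,D$.

### D. Consensus and performance measures

The Laplacian of a frame is $L=\sum_{i\ne j}W_{ij}e_jg_{ij}^\top$. Put $\bar L=\mathbb EL$ and $\Delta=L-\bar L$. With gain $\varepsilon>0$, each frame maps the state $x$ to $(I-\varepsilon L)x$, and frames are independent. The maximum root mean square error is
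$$\mathrm{mRMS}_k=\max_{\|x(0)\|\le1}\big(\mathbb E\|\Pi x(k)\|^2\big)^{1/2}.$$

For a random linear map $M$ of $\mathcal V$ with finite second moments, let
$$r_2[M]=\sqrt{\varrho(\mathbb E[M\otimes M])},\qquad w_2[M]=\sqrt{w(\mathbb E[M\otimes M])}.$$
The radii $r_2(\varepsilon)$ and $w_2(\varepsilon)$ of [1] belong to $M=\Pi(I-\varepsilon L)$. By [1, Theorem 2 and Remark 3],
$$\frac{r_2^k}{\sqrt n}\le\mathrm{mRMS}_k\le\sqrt{2\sqrt{n-1}}\;w_2^k,\qquad r_2=\lim_{k\to\infty}\mathrm{mRMS}_k^{1/k}.\tag{3}$$
The *certified gain* is $\varepsilon_w=\sup\{\varepsilon>0:w_2(\varepsilon)<1\}$, with $\sup\emptyset=0$.

Let $\Lambda=\frac12\Pi(\bar L+\bar L^\top)\Pi$, and let $\lambda$ be its smallest eigenvalue on $\mathcal V$. Whenever $\Lambda+\mu I\succ0$, put
$$K(\mu)=\tau\big((\Lambda+\mu I)^{-1}\big),\qquad K=K(0).$$
By (1), $\tau(\Lambda)=\tau(\bar L)\le m-1$. If $\bar L$ is symmetric, then $\Lambda=\bar L$, $\lambda>0$ and $\|\Lambda\|<2m$. In that case Jensen's inequality and (3) give
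$$w_2(\varepsilon)\ge r_2(\varepsilon)\ge\varrho(I-\varepsilon\Lambda)\ge1-\varepsilon\lambda.\tag{4}$$

**Proposition 1 (True stability).** *In any formation, $r_2(\varepsilon)<1$ for $0<\varepsilon<1/m$. If $\bar L$ is symmetric, then $M=\Pi(I-\varepsilon L)$ satisfies*
$$\mathbb E[M^\top M]\preceq I-2\varepsilon(1-m\varepsilon)\Lambda,\tag{5}$$
*and in particular $1-r_2(1/(2m))\ge\lambda/(4m)$.*

*Proof.* See Appendix A. ∎

## IV. Lower bounds due to one-way packet loss

We need two facts about general random maps. The first is a standard Perron–Frobenius property, proved here for completeness.

**Lemma 1.** *We have $w_2[M]^2=\max\mathbb E\operatorname{tr}(XMXM^\top)$ over real $X\succeq0$ with $\operatorname{tr}X^2=1$. If the law of $M$ is invariant under conjugation by a finite orthogonal group, some maximizer commutes with the group.*

*Proof.* The matrix $\mathbb E[M\otimes M]$ represents $R(X)=\mathbb E[MXM^\top]$. For a singular value decomposition $X=\sum_as_au_av_a^*$,
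$$\operatorname{tr}(X^*MXM^\top)=\sum_{a,b}s_as_b\,(u_a^*Mu_b)\,\overline{(v_a^*Mv_b)}.$$
The modulus is at most the mean of the corresponding expressions for $\sum s_au_au_a^*$ and $\sum s_av_av_a^*$. So $w(R)$ is attained at a Hermitian $X\succeq0$. It follows that $w(R)$ is the top eigenvalue of the real operator $(R+R^\top)/2$, with eigenvector $X$. The real part of $X$, averaged over the group, is again a nonzero semidefinite eigenvector. ∎

Write $F=I-M$, and let $B$ be the symmetric part of $\mathbb EF$. For symmetric $X$,
$$\mathbb E\operatorname{tr}(XMXM^\top)-\operatorname{tr}X^2=-2\operatorname{tr}(XBX)+\mathbb E\operatorname{tr}(XFXF^\top).\tag{6}$$
The last term is nonnegative for $X\succeq0$. For consensus, $F=\varepsilon\Pi L$, so $w_2(\varepsilon)<1$ holds exactly for $0<\varepsilon<\varepsilon_w$.

**Lemma 2.** *Let $\Sigma=\mathbb E[(M-\mathbb EM)(M-\mathbb EM)^\top]$. If $w_2[M]<1$, then $B\succ0$ and*
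$$\operatorname{tr}(B^{-1}\Sigma)<8\sqrt{\operatorname{tr}B\cdot\operatorname{tr}B^{-1}}.$$

*Proof.* Expression (6) is negative for every nonzero $X\succeq0$. Taking $X=vv^\top$ gives $B\succ0$. Now take
$$X=B^{-1}+tI,\qquad t=\sqrt{\operatorname{tr}B^{-1}/\operatorname{tr}B}.$$
The triangle inequality for the Frobenius norm gives
$$\operatorname{tr}(XBX)=\|B^{-1/2}+tB^{1/2}\|_F^2\le4\operatorname{tr}B^{-1}.$$
The last term of (6) expands into four nonnegative terms. One of them is $t\,\mathbb E\operatorname{tr}(B^{-1}FF^\top)\ge t\operatorname{tr}(B^{-1}\Sigma)$. Hence $t\operatorname{tr}(B^{-1}\Sigma)<8\operatorname{tr}B^{-1}$. ∎

Call $\nu\in(0,1]$ a *fluctuation level* of the formation if $\mathbb E[\Delta\Delta^\top]\succeq\nu I$ on $\mathbb R^n$.

**Theorem 1 (General lower bound).** *Consider any formation with fluctuation level $\nu$, and let $\mu\ge0$. If $w_2(\varepsilon)<1+\varepsilon\mu$, then $\Lambda+\mu I\succ0$ and*
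$$\varepsilon^2\nu^2K(\mu)<64\,(1+\varepsilon\mu)^2(m-1+\mu).$$
*In particular, $\varepsilon_w\le\frac8\nu\sqrt{(m-1)/K}$ if $\Lambda\succ0$, and $\varepsilon_w=0$ otherwise.*

*Proof.* Put $\omega=1+\varepsilon\mu$ and apply Lemma 2 to $M=\Pi(I-\varepsilon L)/\omega$. Here $B=\varepsilon(\Lambda+\mu I)/\omega$. Since $\Delta\Pi=\Delta$, we have $\Sigma\succeq\varepsilon^2\nu\omega^{-2}I$. Therefore
$$\varepsilon^4\nu^2\omega^{-4}\,\tau(B^{-1})<64\,\tau(B).$$
Insert $\tau(B^{-1})=\omega K(\mu)/\varepsilon$ and $\tau(B)\le\varepsilon(m-1+\mu)/\omega$. ∎

The wireless model enters through the following estimates, which are uniform in $n$.

**Lemma 3 (Nakagami fading estimates).** *In every formation of dimension $D$:*

*(a) $p_{ij}\le Ce^{-2d_{ij}}$, and $p_{ij}\ge c$ if $d_{ij}\le\rho$.*

*(b) There is a fluctuation level $\nu\ge c$.*

*(c) $|\operatorname{cov}(W_{ij},W_{kl})|\le Ce^{-d_{ij}-d_{kl}}(1+d_{jl})^{-\alpha}$.*

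*Proof.* See Appendix B. ∎

In a periodic formation, translations and the reflection $i\mapsto-i$ preserve the law of $W$. So $\bar L$ is symmetric, with eigenvalues
$$\sum_{a\ne0}p_{0a}(1-\cos\xi\cdot a),\qquad\xi\in\tfrac{2\pi}\ell\mathbb Z^D\cap(-\pi,\pi]^D.$$
By Lemma 3(a) these are $\asymp\|\xi\|^2$. Thus $\lambda\asymp n^{-2/D}$, and summation over $\xi\ne0$ gives, for $0\le\mu\le1$,
$$K(\mu)\asymp\begin{cases}\min(n,\mu^{-1/2}),&D=1,\\ \log\big(2\min(n,\mu^{-1})\big),&D=2,\\ 1,&D=3.\end{cases}\tag{7}$$
The lower estimates needed below also hold without periodicity and without symmetric loss rates.

**Corollary 1 (Dimensions one and two).** *Let $0<\varepsilon\le1$.*

*(a) Every formation of dimension $1$ with $n\ge C/\varepsilon^2$ has $w_2(\varepsilon)\ge1+c\varepsilon^5$. Hence $\varepsilon_w=O(n^{-1/2})$.*

*(b) Every formation of dimension $2$ with $\log n\ge C/\varepsilon^2$ has $w_2(\varepsilon)\ge1+e^{-C/\varepsilon^2}$. Hence $\varepsilon_w=O((\log n)^{-1/2})$.*

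*Proof.* See Appendix C. ∎

**Remark 1.**

(i) Part (a) covers the $2\times3$ grid of [1] when it is extended to $2\times\ell$ nodes with the same parameters, including $\alpha=2$. The result concerns large $\ell$ and does not contradict the six-node plots.

(ii) The failure is in the base of the upper bound in (3), so a better prefactor cannot remove it.

(iii) If $W_{ij}=W_{ji}$ held in every frame, $\mathbb E[M\otimes M]$ would be symmetric and $w_2=r_2$. Equal loss *rates* in both directions are not enough, as periodic formations show.

## V. Application to symmetric formations

### A. The exact threshold

The $j$-th entry of $L^\top\mathbf 1$ is the number of packets decoded by $u_j$ minus the number of nodes that decode the packet of $u_j$. In a periodic formation this imbalance has mean zero. Define its covariance matrix and an associated number by
$$H=\mathbb E[L^\top\mathbf 1\mathbf 1^\top L]=\sum_{i\ne j,\;k\ne l}\operatorname{cov}(W_{ij},W_{kl})\,g_{ij}g_{kl}^\top,\qquad J=\tau(H\Lambda^{-1}H).$$

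**Theorem 2 (Periodic formations).** *In periodic formations the following hold.*

*(a) $\varepsilon_w\asymp K^{-1/2}$ and $J\asymp1$. For $D=1,2$ and $n\to\infty$,*
$$\varepsilon_w=\frac{4+o(1)}{\sqrt{KJ}}.$$

*(b) $\max_\varepsilon(1-w_2(\varepsilon))\asymp\lambda/\sqrt K$, whereas $\max_\varepsilon(1-r_2(\varepsilon))\asymp\lambda$.*

*(c) For $0<\varepsilon\le c$ and all $n$, we have $w_2(\varepsilon)\le1+C\varepsilon^5$ if $D=1$, and $w_2(\varepsilon)\le1+e^{-c/\varepsilon^2}$ if $D=2$.*

*Proof.* See Appendix D. ∎

**Remark 2.**

(i) By (a) and (c), periodic formations attain all orders in Corollary 1.

(ii) The number $K$ depends only on the loss rates. To leading order, outage correlation therefore changes the certified gain for $D=1,2$ by the factor $\sqrt{J_Z/J_Y}$. This factor is determined by the link covariances studied in [1].

(iii) By (5), the single-step bound of [4], [5] certifies a gap of the correct order $\lambda$. On these formations it beats $w_2$ by a factor of order $\sqrt K$.

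### B. Longer horizons and other coordinates

Let $M_1,M_2,\dots$ be the maps $\Pi(I-\varepsilon L)$ of successive frames. For $h\in\mathbb N$ and an invertible map $T$ of $\mathcal V$, put
$$w_2(\varepsilon;h,T)=w_2[TM_h\cdots M_1T^{-1}]^{1/h},\qquad\kappa(T)=\|T\|\,\|T^{-1}\|.$$
The proof of (3) applies to these blocks of frames. For multiples $k$ of $h$ it yields
$$\mathrm{mRMS}_k\le\kappa(T)\sqrt{2\sqrt{n-1}}\;w_2(\varepsilon;h,T)^k.$$
As $h\to\infty$ the base tends to $r_2$. The next theorem determines how large $h$ and $\kappa(T)$ must be before it drops below one.

**Theorem 3 (Horizon versus conditioning).**

*(a) Consider any formation with symmetric $\bar L$ and fluctuation level $\nu$, and let $0<\varepsilon\le1/(2m)$. If $w_2(\varepsilon;h,T)<1$, then*
$$(1+\varepsilon h)\,\kappa(T)^4\ \ge\ 2^{-16}(\nu/m)^2\,\varepsilon^2K.$$

*(b) Consider a periodic formation. Let $0<\varepsilon\le c$ and $\kappa\ge1$, and suppose $(1+\varepsilon h)\kappa^4\ge C\varepsilon^2K$. Then some $T$ with $\kappa(T)\le\kappa$ satisfies*
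$$w_2(\varepsilon;h,T)^{2h}\le\tfrac12\big(1+(1-\varepsilon\lambda)^{2h}\big)<1.$$

*Proof.* See Appendix E. ∎

**Remark 3.**

(i) On a polygon at a fixed small gain, the original coordinates require a horizon of order $n$. A single frame requires a condition number of order $n^{1/4}$. Both suffice.

(ii) For $h\le1/(\varepsilon\lambda)$, part (b) gives $w_2(\varepsilon;h,T)\le e^{-\varepsilon\lambda/6}$, because $(1-\varepsilon\lambda)^{2h}\le(1+2h\varepsilon\lambda)^{-1}$. By (4), the repaired bound then has the correct rate up to a constant factor.

### C. An example with four nodes

A weak connection has the same effect as a large formation. Place four nodes at the corners of a rectangle with sides $1$ and $b\ge1$. This is a convoy with $\rho=1$, so $\nu\ge c$ uniformly in $b$. Any two corners are exchanged by a symmetry of the rectangle, so $\bar L$ is symmetric.

The test vector with values $+1$ and $-1$ on the two short sides shows $\lambda\le Ce^{-2b}$. Since $K\ge1/(4\lambda)$, Theorem 1 gives $\varepsilon_w\le C\sqrt\lambda$. By (4) and Proposition 1,
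$$\max_\varepsilon(1-w_2)\le C\lambda^{3/2},\qquad\max_\varepsilon(1-r_2)\ge\frac\lambda{4m}.$$
The ratio of the best true gap to the best certified gap therefore tends to infinity with $b$, already for $n=4$.

## VI. Conclusion

Under our spacing and path loss assumptions, the numerical radius bound certifies no fixed gain in large formations of dimension one or two. For periodic formations we have determined the threshold, the loss in convergence speed, and the cost of a repair by longer horizons or other coordinates. On these formations outage correlation affects the constants and leaves the orders unchanged.

Planar formations with $\alpha=2$ are not covered by Corollary 1, because their total interference can grow with $n$. The optimal trade-off between $h$ and $\kappa$ for asymmetric loss rates also remains open.

## References

[1] D. Schneider and H. Frey. Analytical derivation of outage correlation in random media access with application to average consensus in wireless networks. arXiv:2007.09120, 2020.

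[2] M. Ogura and C. F. Martin. Generalized joint spectral radius and stability of switching systems. *Linear Algebra Appl.*, 439, 2013.

[3] F. Fagnani and S. Zampieri. Average consensus with packet drop communication. *SIAM J. Control Optim.*, 48(1):102–133, 2009.

[4] S. Silva Pereira and A. Pagès-Zamora. Consensus in correlated random wireless sensor networks. *IEEE Trans. Signal Process.*, 59, 2011.

[5] D. Jakovetić, J. Xavier and J. M. F. Moura. Weight optimization for consensus algorithms with correlated switching topology. arXiv:0906.3736, 2009.

[6] P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. arXiv:1111.4572, 2011.

[7] B. Touri. *Product of Random Stochastic Matrices and Distributed Averaging.* Springer, 2012.

[8] A. Olshevsky and J. N. Tsitsiklis. On the nonexistence of quadratic Lyapunov functions for consensus algorithms. *IEEE Trans. Autom. Control*, 53, 2008.

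[9] R. Ofir and A. S. Morse. On determining the convergence rate of an infinite product of stochastic matrices. arXiv:2607.03623, 2026.

[10] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Autom. Control*, 57, 2012.

[11] B. Simon. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Phys.*, 97, 1976.

[12] P. Kröger. Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space. *J. Funct. Anal.*, 106, 1992.

## Appendix

### A. Proof of Proposition 1

Since all $p_{ij}>0$, there is a positive probability vector $\pi$ with $\pi^\top\bar L=0$. Put $V_\pi(x)=\min_a\sum_j\pi_j(x_j-a)^2$. Adding a constant to $x$, we may assume that the minimum is attained at $a=0$.

Let $x'=(I-\varepsilon L)x$. Then $x'_j=x_j+\varepsilon y_j$ with $y_j=\sum_iW_{ij}(x_i-x_j)$, and
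$$\mathbb Ey_j^2\le m\sum_ip_{ij}(x_i-x_j)^2.$$
For $W=Y$ this follows from Cauchy–Schwarz and (1). For $W=Z$, apply the same argument to the squared mean and add the variance.

Next, $2x_j(x_i-x_j)=x_i^2-x_j^2-(x_i-x_j)^2$, and $\sum_{i,j}\pi_jp_{ij}(x_i^2-x_j^2)=0$ by the choice of $\pi$. Thus
$$\mathbb EV_\pi(x')\le\mathbb E\sum_j\pi_jx_j'^2\le V_\pi(x)-\varepsilon(1-m\varepsilon)\sum_{i,j}\pi_jp_{ij}(x_i-x_j)^2.$$
Both $V_\pi$ and the last sum are positive definite forms on $\mathcal V$. For $\varepsilon<1/m$ the disagreement therefore decays geometrically, and $r_2<1$ by (3).

If $\bar L$ is symmetric, then $\pi=\mathbf 1/n$ and the inequality is (5). At $\varepsilon=1/(2m)$ it gives $r_2^2\le1-\lambda/(2m)$. ∎

### B. Proof of Lemma 3

Let $\Psi$ and $\psi$ be the distribution function and density of $G_{ij}$. The Gamma law has an exponential tail and $\alpha\ge2$, so
$$1-\Psi(t)+\theta d^\alpha\psi(t)\le Ce^{-2d}\qquad\text{for }d\ge1,\ t\ge\theta Nd^\alpha.\tag{8}$$

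**(a)** The upper bound follows from (8). By (2), the total mean power at any receiver is at most a constant $\bar I$. Consider the event that $S_i\ne S_j$ and $\sum_{v\ne i,j}G_{vj}d_{vj}^{-\alpha}\le2\bar I$. By independence and Markov's inequality, it has probability at least $1/4$.

If $d_{ij}\le\rho$, then on this event $Y_{ij}=\mathbb 1(G_{ij}\ge t)$ with
$$t_0:=\theta N\le t\le t_1:=\theta\rho^\alpha(N+2\bar I).$$
Neither the event nor $t$ involves $G_{ij}$. Hence $p_{ij}\ge(1-\Psi(t_1))/4$.

**(b)** For every $j$ choose $i(j)\ne j$ with $d_{i(j)j}\le\rho$. Let $\mathcal G$ be generated by all slots and all fading variables except the $G_{i(j)j}$. Row $j$ of $L$ depends only on the slots and the fading at receiver $j$. So the rows are independent given $\mathcal G$. For $W=Y$ and $z\in\mathbb R^n$,
$$z^\top\mathbb E[\Delta\Delta^\top]z=\sum_a\operatorname{Var}\Big(\sum_jz_jL_{ja}\Big)\ge\sum_{a,j}z_j^2\,\mathbb E\operatorname{Var}(L_{ja}\mid\mathcal G)\ge\sum_jz_j^2\,\mathbb E\operatorname{Var}(Y_{i(j)j}\mid\mathcal G).$$
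By the event in (a), each of the last expectations is at least $\Psi(t_0)(1-\Psi(t_1))/4$. For $W=Z$ the rows are independent and $\operatorname{Var}Z_{ij}=\operatorname{Var}Y_{ij}$, so the same bound holds.

**(c)** For $j=l$, use $|\operatorname{cov}(W_{ij},W_{kl})|\le\sqrt{p_{ij}p_{kl}}$ and (a). For $j\ne l$, only $W=Y$ needs an argument. The two links are then independent given the slots. Their covariance thus equals that of $\varphi_{ij}$ and $\varphi_{kl}$, where $\varphi_{ij}=\mathbb E[Y_{ij}\mid S_1,\dots,S_n]$.

Changing one slot $S_v$ changes $\varphi_{ij}$ by at most
$$Ce^{-d_{ij}}(1+d_{vj})^{-\alpha}.\tag{9}$$
For $v\in\{i,j\}$ this holds because $0\le\varphi_{ij}\le Ce^{-2d_{ij}}$. For other $v$, the threshold for $G_{ij}$ moves by at most $\theta d_{ij}^\alpha G_{vj}d_{vj}^{-\alpha}$, and we apply the density bound in (8).

Reveal the slots one at a time. The $v$-th increment of the Doob martingale of $\varphi_{ij}$ is bounded by (9), and likewise for $\varphi_{kl}$. Increments with different indices are orthogonal. Therefore
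$$|\operatorname{cov}(Y_{ij},Y_{kl})|\le Ce^{-d_{ij}-d_{kl}}\sum_v(1+d_{vj})^{-\alpha}(1+d_{vl})^{-\alpha}.$$
For each $v$, one of $d_{vj},d_{vl}$ is at least $d_{jl}/2$. Summing the other factor by (2) proves (c). ∎

### C. Proof of Corollary 1

Let $0<\mu\le1$ and suppose $w_2(\varepsilon)<1+\varepsilon\mu$. Theorem 1 and Lemma 3(b) give
$$\Lambda+\mu I\succ0,\qquad K(\mu)\le C_1/\varepsilon^2.\tag{10}$$
We show that this is impossible for a suitable $\mu$.

**(a)** We claim that $K(\mu)\ge c\mu^{-1/2}$ if $n\ge\mu^{-1/2}$. For polygons this is (7).

In a convoy, number the nodes in the order of their projections onto the line. The nodes with indices between $i$ and $j$ lie in a cylinder of radius $\rho$ and length at most $d_{ij}$. Hence $|i-j|\le Cd_{ij}$.

The Fourier vectors $v_a=n^{-1/2}(e^{2\pi\mathrm iaj/n})_j$, $1\le a<n$, form an orthonormal basis of the complexification of $\mathcal V$. By Lemma 3(a),
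$$v_a^*\Lambda v_a=\operatorname{Re}\,v_a^*\bar Lv_a=\frac1n\sum_{i\ne j}p_{ij}\Big(1-\cos\frac{2\pi a(i-j)}n\Big)\le\frac{Ca^2}{n^2}.$$
For $A\succ0$ and a unit vector $v$ we have $v^*A^{-1}v\ge1/(v^*Av)$. At least $n\sqrt\mu/2$ indices satisfy $a\le n\sqrt\mu$, and each contributes at least $c/\mu$ to $nK(\mu)$. This proves the claim.

Taking $\mu=c'\varepsilon^4$ with $c'$ small contradicts (10).

**(b)** We claim that $K(\mu)\ge c\log(1/\mu)$ if $\mu$ is below a small constant and $n\ge\mu^{-2}$. For wrap-around grids this is (7).

In a planar formation, let $1\le s\le1/\mu$ and define $\Gamma_{ij}=\exp(-d_{ij}^2/s)$. This Gaussian kernel matrix is positive semidefinite with unit diagonal. Its row sums are at most $C_2s$. For $\mu\le1/(4C_2)$, the matrix $U=\Pi\Gamma\Pi$ therefore satisfies
$$0\preceq U\preceq C_2sI,\qquad n\ge\operatorname{tr}U\ge n-C_2s\ge3n/4.$$
Using $\bar L\Pi=\bar L$ and (1), we obtain
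$$\operatorname{tr}(\Lambda U)=\operatorname{tr}(\bar L\Gamma)-\frac1n\mathbf 1^\top\bar L\Gamma\mathbf 1\le\sum_{i\ne j}p_{ij}\frac{d_{ij}^2}s+(m-1)C_2s.$$
Lemma 3(a), $s^2\le n$ and $\mu\le1/s$ now give $\operatorname{tr}((\Lambda+\mu I)U)\le C_3n/s$.

Let $\Pi_s$ be the spectral projection of $\Lambda+\mu I$ for the eigenvalues up to $4C_3/s$. All eigenvalues are positive by (10), so $\operatorname{tr}((I-\Pi_s)U)\le n/4$. Hence $\operatorname{tr}(\Pi_sU)\ge n/2$ and $\operatorname{rank}\Pi_s\ge n/(2C_2s)$.

Thus at least $n/(2C_2s)$ eigenvalues of $(\Lambda+\mu I)^{-1}$ are at least $s/(4C_3)$. Integrating this count gives
$$K(\mu)\ge\int_1^{1/\mu}\frac{ds}{8C_2C_3s}=\frac{\log(1/\mu)}{8C_2C_3}.$$
Taking $\mu=e^{-C_4/\varepsilon^2}$ with $C_4$ large contradicts (10). Finally, $\varepsilon\mu\ge e^{-(C_4+1)/\varepsilon^2}$.

In both cases the bound on $\varepsilon_w$ follows, since the gains with $w_2<1$ form the interval $(0,\varepsilon_w)$. ∎

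### D. Proof of Theorem 2

Call a real symmetric matrix *invariant* if its $(i,j)$ entry depends only on $i-j\in\mathbb Z_\ell^D$. Invariant matrices commute, and $\Lambda$ and $H$ are invariant. Define
$$\Omega(U,V)=\mathbb E\,\tau(U\Delta V\Delta^\top)=\frac1n\sum_{i\ne j,\;k\ne l}\operatorname{cov}(W_{ij},W_{kl})\,U_{jl}\;g_{ij}^\top Vg_{kl}.$$
Note that $\Omega(\mathbf 1\mathbf 1^\top,V)=\tau(HV)$.

**Lemma 4.** *For invariant $n\times n$ matrices $U,V\succeq0$ and $r\ge1$,*
$$\Omega(U,V)\le C_0\,\tau(U)\,\tau(\Lambda V),\tag{11}$$
$$|\Omega(V,V)-\tau(V)\tau(HV)|\le C\,\tau(\Lambda V)\big(r^2\tau(\Lambda V)+r^{D-\alpha}\tau(V)\big).\tag{12}$$

*Proof.* We have $\Lambda=\frac12\sum_{i\ne j}p_{ij}g_{ij}g_{ij}^\top$. For lattice neighbors $i,j$, all $n$ translates of the pair give the same value of $g_{ij}^\top Vg_{ij}$, and $p_{ij}\ge c$. So this value is at most $C\tau(\Lambda V)$. The triangle inequality along a shortest lattice path extends this to all pairs:
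$$g_{ij}^\top Vg_{ij}\le Cd_{ij}^2\,\tau(\Lambda V).$$
By Cauchy–Schwarz and Lemma 3(c), for fixed $j,l$,
$$\sum_{i,k}|\operatorname{cov}(W_{ij},W_{kl})|\,|g_{ij}^\top Vg_{kl}|\le C\,\tau(\Lambda V)\,(1+d_{jl})^{-\alpha}.$$
Now (11) follows from $|U_{jl}|\le\tau(U)$ and (2).

The difference in (12) is the sum defining $\Omega$, with $U_{jl}$ replaced by $V_{jl}-\tau(V)=-\frac12g_{jl}^\top Vg_{jl}$. Bound its modulus by $Cr^2\tau(\Lambda V)$ for $d_{jl}<r$ and by $2\tau(V)$ otherwise. Then apply (2). ∎

By Lemma 1 it suffices to consider invariant $X\succeq0$ on $\mathcal V$. Write $\mathcal E=\tau(\Lambda X^2)$. Divided by $n$, expression (6) becomes
$$-2\varepsilon\mathcal E+\varepsilon^2\big(\tau(\Lambda^2X^2)+\Omega(X,X)\big).\tag{13}$$
Consequently
$$\frac2{\varepsilon_w}=\max_{X\ne0}\frac{\tau(\Lambda^2X^2)+\Omega(X,X)}{\mathcal E}.\tag{14}$$
From $\|\Lambda\|<2m$ and Cauchy–Schwarz,
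$$\tau(\Lambda^2X^2)\le2m\mathcal E,\qquad\tau(X)\le\sqrt{K\mathcal E},\qquad\tau(\Lambda X)\le\sqrt{m\mathcal E}.\tag{15}$$

**(a)** By (11), (14) and (15), $2/\varepsilon_w\le2m+C_0\sqrt{mK}$. Together with Theorem 1 and $K\ge c$, this gives $\varepsilon_w\asymp K^{-1/2}$.

Apply (11) with $U=\mathbf 1\mathbf 1^\top$, and with $V=\Pi$, $\Lambda^{-1}$ and $H\Lambda^{-1}$ in turn. This gives
$$\tau(H)\le C_0m,\qquad\tau(H\Lambda^{-1})\le C_0,\qquad J\le C_0\tau(H).$$
On the other hand, $\tau(H)=\frac1n\mathbf 1^\top\mathbb E[\Delta\Delta^\top]\mathbf 1\ge\nu$ and $\tau(H)^2\le J\,\tau(\Lambda)$. Hence $J\asymp1$.

Let $D\le2$, so that $K\to\infty$. Using (12) with $r=K^{1/8}$ and (15), the numerator in (14) equals
$$\tau(X)\tau(HX)+o(\sqrt K)\,\mathcal E,$$
uniformly in $X$. In the inner product $\langle X,X'\rangle=\tau(\Lambda XX')$, the matrices $X_1=\Lambda^{-1}/\sqrt K$ and $X_2=H\Lambda^{-1}/\sqrt J$ are unit vectors. Moreover $\langle X_1,X_2\rangle=\tau(H\Lambda^{-1})/\sqrt{KJ}\to0$. We have
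$$\frac{\tau(X)\tau(HX)}{\sqrt{KJ}}=\langle X_1,X\rangle\langle X_2,X\rangle\le\frac14\langle X_1+X_2,X\rangle^2\le\frac{1+\langle X_1,X_2\rangle}2\,\mathcal E.$$
Equality holds for the invariant semidefinite matrix $X=X_1+X_2$. Thus $2/\varepsilon_w=(\frac12+o(1))\sqrt{KJ}$.

**(b)** By (4), $1-w_2(\varepsilon)\le\varepsilon_w\lambda$ for all $\varepsilon$. At $\varepsilon=\varepsilon_w/2$, (14) shows that (13) is at most $-\varepsilon\mathcal E\le-\varepsilon\lambda\tau(X^2)$. So $1-w_2\ge\varepsilon_w\lambda/4$ at this gain. With (a), this proves the first claim.

Again by (4), $r_2<1$ requires $\varepsilon<2/\|\Lambda\|\le C$, so $1-r_2\le C\lambda$. Proposition 1 gives the matching lower bound.

**(c)** Let $\varepsilon\le1/(2m)$. By Cauchy–Schwarz, $\tau(X)^2\le K(\mu)(\mathcal E+\mu\tau(X^2))$. By (11) and (15), expression (13) is then at most
$$-\varepsilon\mathcal E+\varepsilon^2C_0\sqrt{mK(\mu)}\,\big(\mathcal E+\mu\tau(X^2)\big).$$
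Hence $w_2^2\le1+\varepsilon\mu$ whenever $\varepsilon^2C_0^2mK(\mu)\le1$. By (7), for small $\varepsilon$ this holds with $\mu=C\varepsilon^4$ if $D=1$, and with $\mu=2e^{-c/\varepsilon^2}$ if $D=2$. ∎

### E. Proof of Theorem 3

In both parts we may assume $\varepsilon\le1/(2m)$. Put
$$Q=I-\varepsilon\Lambda,\qquad s=\min(1,8m\varepsilon h).$$
Then $(1-2m\varepsilon)I\preceq Q\preceq I$ and $M_t=Q-\varepsilon\Pi\Delta_t$, with independent centered $\Delta_t$.

**(a)** Write $\kappa=\kappa(T)$. We apply Lemma 2 to $M=TM_h\cdots M_1T^{-1}$, whose mean is $A=TQ^hT^{-1}$.

Expand the product. Terms containing different sets of the $\Delta_t$ are uncorrelated. Keeping the terms with a single $\Delta_t$ gives
$$\Sigma\succeq\varepsilon^2\sum_{t=1}^h\mathbb E[\Xi_t\Xi_t^\top],\qquad\Xi_t=TQ^{h-t}\Pi\Delta_tQ^{t-1}T^{-1}.$$
If $t-1\le1/(8m\varepsilon)$, then $Q^{2t-2}\succeq\frac12I$ by Bernoulli's inequality. For these $t$,
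$$\mathbb E[\Xi_t\Xi_t^\top]\succeq\frac\nu{2\|T\|^2}\,TQ^{2(h-t)}T^\top\succeq\frac\nu{2\|T\|^2}\,ATT^\top A^\top\succeq\frac\nu{2\kappa^2}\,AA^\top.$$
There are at least $s/(8m\varepsilon)$ such indices. Also $AA^\top\succeq A+A^\top-I=I-2B$. Therefore
$$\Sigma\succeq\beta(I-2B),\qquad\beta=\frac{\varepsilon\nu s}{16m\kappa^2}.$$

Let $\lambda_a$ be the eigenvalues of $\Lambda$. The map $A$ has real eigenvalues, so it is triangular in some orthonormal basis. In this basis
$$B_{aa}=1-(1-\varepsilon\lambda_a)^h\le\min(1,\varepsilon h\lambda_a).$$
Thus $\tau(B)\le s$. Since $B\succ0$, we have $(B^{-1})_{aa}\ge1/B_{aa}$, and so $y:=\tau(B^{-1})\ge K/(\varepsilon h)$.

Lemma 2 now gives $\beta(y-2)<8\sqrt{sy}$. If $y\ge4$, this implies $y\le256s/\beta^2$. The same bound holds if $y<4$, because $256s/\beta^2>4$. Hence
$$\varepsilon^2K\le2^{16}(m/\nu)^2\kappa^4\cdot\frac{\varepsilon h}s.$$
The claim follows from $\varepsilon h/s=\max(\varepsilon h,1/(8m))\le1+\varepsilon h$.

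**(b)** Let $\Theta=I-Q^{2h}$, so that $0\prec\Theta\preceq sI$. Define, by functional calculus,
$$T=\max(\Theta,\,s\kappa^{-4})^{1/4}.$$
Then $T$ is invariant and $\kappa(T)\le\kappa$. By Lemma 1 it again suffices to consider invariant $X\succeq0$.

Put $U=T^2X$, $V_0=T^{-2}X$ and
$$V_{t+1}=\mathbb E[M_1V_tM_1^\top]=Q^2V_t+\varepsilon^2\,\Pi\,\mathbb E[\Delta V_t\Delta^\top]\,\Pi.$$
All these matrices are invariant and semidefinite. The quadratic form of Lemma 1 for $TM_h\cdots M_1T^{-1}$, divided by $n$, is $\tau(UV_h)$. Unrolling the recursion and applying (11) gives
$$\tau(UV_h)=\tau(Q^{2h}X^2)+\varepsilon^2\sum_{t=0}^{h-1}\Omega\big(Q^{2(h-1-t)}U,V_t\big)\le\tau(Q^{2h}X^2)+\varepsilon^2C_0\,\tau(U)\sum_{t=0}^{h-1}\tau(\Lambda V_t).$$
By (5), $\varepsilon\tau(\Lambda V_t)\le\tau(V_t)-\tau(V_{t+1})$. Since $V_h\succeq Q^{2h}V_0$, telescoping yields $\varepsilon\sum_t\tau(\Lambda V_t)\le\tau(\Theta V_0)$. Thus
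$$\tau(UV_h)\le\tau(X^2)-\tau(\Theta X^2)+\varepsilon C_0\,\tau(T^2X)\,\tau(\Theta T^{-2}X).\tag{16}$$

By Cauchy–Schwarz and $\Theta\preceq T^4$,
$$\tau(T^2X)\,\tau(\Theta T^{-2}X)\le\tau(\Theta X^2)\sqrt{\tau(T^4\Theta^{-1})}.$$
The inequality $(1-x)^{2h}\le(1+2hx)^{-1}$ on $[0,1]$ gives $\tau(\Theta^{-1})\le1+K/(2\varepsilon h)$. Also $s/(\varepsilon h)\le(8m+1)/(1+\varepsilon h)$. Therefore
$$\tau(T^4\Theta^{-1})\le1+s\kappa^{-4}\tau(\Theta^{-1})\le2+\frac{5mK}{(1+\varepsilon h)\kappa^4}.$$

If $\varepsilon\le1/(4C_0)$ and $(1+\varepsilon h)\kappa^4\ge40mC_0^2\varepsilon^2K$, the last term of (16) is at most $\frac12\tau(\Theta X^2)$. The smallest eigenvalue of $\Theta$ is $1-(1-\varepsilon\lambda)^{2h}$, so
$$\tau(UV_h)\le\tfrac12\big(1+(1-\varepsilon\lambda)^{2h}\big)\,\tau(X^2).$$
Lemma 1 completes the proof. ∎
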